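# Failure of the Free Product Formula for Layerwise Jacobians at Depth $N^2$: The Haar Orthogonal Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multilayer perceptron with Haar orthogonal weights, fixed depth $L$ and width $N\to\infty$, asymptotic freeness identifies the spectrum of the Jacobian with a free multiplicative convolution. The theory of dynamical isometry applies this formula to very deep networks. We determine how fast $L$ may grow with $N$. In the regime of dynamical isometry, the formula remains valid for $L=o(N^2)$, and this range cannot be enlarged. For a tanh network of depth $N^2$ we compute the limit spectrum, and it is not free log-normal. At greater depths, we construct critical networks for which freeness predicts a perfect isometry, while the ratio of any two distinct bulk quantiles of the singular values diverges. The cause is the one direction per layer in which the weights and the activation derivatives are correlated.

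## 1 Introduction

Free probability is the main tool for computing Jacobian spectra of deep neural networks. The input-output Jacobian of a multilayer perceptron (MLP) of width $N$ and depth $L$ is
$$J=D_LW_L\cdots D_1W_1,$$
where $W_\ell$ is a weight matrix and $D_\ell$ is the diagonal matrix of activation derivatives. Pennington, Schoenholz and Ganguli [17] treated these factors as free. They found that orthogonal weights and nearly linear activations keep the singular values of $J$ of order one as $L\to\infty$, a property called dynamical isometry. For smooth activations, their limit spectrum is the free log-normal law.

Since $D_\ell$ depends on the weights, freeness needs a proof. Collins and Hayase [4] gave one for Haar orthogonal weights and fixed $L$, and deduced the product formula for $S$-transforms [4, Corollary 5.1]. They observed that the dependence is confined to one direction in each layer, which can be discarded as $N\to\infty$.

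Dynamical isometry, however, concerns large $L$. A rank count justifies discarding one direction per layer only for $L=o(N)$. On the other hand, that direction is always a fraction $1/N$ of its layer, so one might hope for no restriction at all. We show that the threshold is $L\asymp N^2$.

### 1.1 Main Results

Write $\operatorname{tr}$ for the normalized trace, and set
$$\chi_\ell=\operatorname{tr}D_\ell^2,\qquad C_\ell=D_\ell^2/\chi_\ell,\qquad M=JJ^\top/(\chi_1\cdots\chi_L).$$
Let $\xi$ and $\nu_\ell$ be the empirical spectral distributions of $M$ and $C_\ell$. The free prediction for $\xi$ is
$$\rho=\nu_1\boxtimes\cdots\boxtimes\nu_L .$$
It uses the actual spectra of the $D_\ell$, so a discrepancy cannot come from the Gaussian approximation of the hidden units. The measure $\rho$ has mean one and variance $\sum_\ell\delta_\ell^2$, where $\delta_\ell^2$ is the variance of $\nu_\ell$. We say that a sequence of networks is in the *isometric regime* if, for some constant $K$ and with probability tending to one, all $\chi_\ell$ are positive and
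$$\max_\ell\|C_\ell\|\le K,\qquad \sum_\ell\delta_\ell^2\le K. \tag{1.1}$$

Our first result is a counterexample with an explicit limit (Theorem 5.2). Take the activation $\tanh(\cdot)+\sqrt2\,\varepsilon$ and an input of squared norm $\varepsilon N$. If $L\varepsilon^2\to t$ and $L\varepsilon/N\to\tau$, then $\rho$ tends to the free log-normal law with $S$-transform $e^{-8tz}$, whereas $\xi$ tends to the law with
$$S(z)=\exp\Big(-8tz-4\tau+\frac{4\tau}{\sqrt{9+8z}}\Big). \tag{1.2}$$
For example, $L=N^2$ and $\varepsilon=1/N$ give $t=\tau=1$. A dilation multiplies $S$ by a constant, so no change of normalization reconciles the two laws. The same limit occurs for a network that is exactly critical in the mean-field sense.

Our second result is that the failure becomes unbounded beyond $N^2$ (also Theorem 5.2). For example, take $L=N^3$ and $\varepsilon=N^{-7/4}$. Then $\rho\to\delta_{\{1\}}$, the point mass at one, but the eigenvalues of $M$, in decreasing order, satisfy
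$$N^{-1/4}\log\lambda_{\lfloor sN\rfloor}(M)\longrightarrow 4-\frac{4}{\sqrt{9-8s}}\qquad(0<s<1).$$

Our third result is that no shallower counterexample exists. In the isometric regime, $\xi$ and $\rho$ are asymptotically equal whenever $L=o(N^2)$ (Corollary 5.1). The activations may depend on the layer and on $N$, and their derivatives may vanish. The error in the integrated logarithm of the $S$-transform is of order at most $(\sqrt L+\log N)/N$, and the examples attain the order $\sqrt L/N$.

The exponent has the following explanation. Suppose that each $C_\ell$ differs from the identity by about $\varepsilon$. In the directions that the weights randomize, these differences add in squares, so the isometric regime allows $\varepsilon\approx L^{-1/2}$. In the direction of the signal they can have the same sign in every layer, and then they add up to $L\varepsilon$. If that direction turns slowly, this total is spread over all $N$ singular values. The effect has size $L\varepsilon/N\approx\sqrt L/N$.

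### 1.2 Related Works

At fixed depth, the free formula was proved for orthogonal weights by Collins and Hayase [4] and by Pastur [15]. For Gaussian weights, see Yang [18].

For growing depth, Hanin and Nica [11] found log-normal fluctuations of the norm of the image of one vector under the Jacobian of a ReLU network. Hanin and Jiang [10] proved that the global law of the Lyapunov exponents of independent matrices with i.i.d. entries does not depend on the relative growth of size and number of factors. Finite-width expansions for orthogonal networks appear in [6, 7].

The work closest to our mechanism is that of Caesar [3]. Through an expansion checked by simulation, it obtains the $1/N$ correction to the top Lyapunov exponent, and one term comes from the alignment of a perturbation with the signal. We follow this alignment rigorously for subspaces of dimension proportional to $N$. To our knowledge, neither the threshold $N^2$ nor the law (1.2) has appeared before.

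Our method uses several known ideas. Volume growth of subspaces under isotropic matrices goes back to Newman [14], and Kargin [12] related its free counterpart to the $S$-transform. Lemma 2.3 is an integrated form of the relation between elementary symmetric polynomials and the $S$-transform developed in [1]. Identity (3.4) is of the type used by Pastur and Vasilchuk [16]. The telescoping term in Lemma 3.2 is an instance of the classical corrector method for Markov chains.

### 1.3 Organization of the Paper

Section 2 introduces the networks and the examples and studies forward propagation. Section 3 contains the two keys: a reduction to one layer, and a volume estimate for that layer. Section 4 bounds the deviation from freeness and computes it for the examples. Section 5 applies this to dynamical isometry. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Setting of MLP

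Let $W_1,\dots,W_L$ be independent Haar orthogonal $N\times N$ matrices, and let $x^0\in\mathbb R^N$ be deterministic. Set
$$h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi^\ell(h^\ell),\qquad D_\ell=\operatorname{diag}\big((\varphi^\ell)'(h^\ell)\big).$$
The activations act entrywise and are Lipschitz and piecewise $C^1$. At a kink we use the right derivative. This is the bias-free model of [4], with the weight scales absorbed into the activations.

The activations and the depth may depend on $N$. **Throughout, $L$ is bounded by a fixed power of $N$.** Networks of different widths are taken to be independent.

We write $Z$ for a standard Gaussian variable. For $h\ge0$, let
$$T_h(y)=y-2\max(-h,\min(y,h)).$$
This function has slope $-1$ on $(-h,h)$ and slope $1$ outside $[-h,h]$, and $T_0$ is the identity. We call a sequence of networks *nearly linear* if every layer uses
$$\varphi(x)=T_{a\varepsilon}\big(x+\varepsilon g_\varepsilon(x)\big)+b, \tag{2.1}$$
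where $a\ge0$ is fixed, $\varepsilon,b>0$ depend on $N$, and the following conditions hold.

- **(n1)** We have $|x^0|^2=N$, $\varepsilon\le N^{-c}$ for some $c>0$, and $b^2/\varepsilon\to\gamma>0$.
- **(n2)** The functions $g_\varepsilon$ are $C^1$. Moreover $g_\varepsilon\to g$ and $g_\varepsilon'\to g'$ locally uniformly, with a common polynomial bound.
- **(n3)** The function $F(r)=\mathbb E[Zg(rZ)]-2a\,\mathbb E|Z|+\gamma/(2r)$ satisfies $F(1)=0$ and $F'(1)<0$.

For such networks we put
$$\alpha=2\,\mathbb E[(Z^2-1)g'(Z)],\qquad \vartheta=4\operatorname{Var}g'(Z).$$

**Example 2.1 (Hyperbolic tangent).** Take the activation $\tanh(\cdot)+\sqrt2\,\varepsilon$ and $|x^0|^2=\varepsilon N$, with $\varepsilon\le N^{-c}$. Dividing all signals by $\sqrt\varepsilon$ leaves $J$ unchanged and turns the activation into
$$\varepsilon^{-1/2}\tanh(\varepsilon^{1/2}x)+\sqrt{2\varepsilon}.$$
This is (2.1) with $a=0$, $g(x)=-x^3/3$ and $F(r)=-r^3+1/r$. Hence $(\alpha,\gamma,\vartheta)=(-4,2,8)$.

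**Example 2.2 (A critical network).** With $\varepsilon\le N^{-c}$ and $|x^0|^2=N$, let $\psi(x)=\sigma\varepsilon^{-1/2}\tanh(\varepsilon^{1/2}x)$, where $\sigma>0$ is chosen so that $\mathbb E\psi'(Z)^2=1$. Then $\sigma=1+\varepsilon+O(\varepsilon^2)$, so $\psi(x)=x+\varepsilon g_\varepsilon(x)$ with $g(x)=x-x^3/3$. Take $a=\sqrt{\pi/8}$, so that $2a\,\mathbb E|Z|=1$, and set
$$\varphi=T_{a\varepsilon}\circ\psi+b,\qquad b^2=1-\mathbb E\,T_{a\varepsilon}(\psi(Z))^2 .$$
Since $\mathbb E[Zg(Z)]=0$, dominated convergence gives $b^2=2\varepsilon+o(\varepsilon)$. Thus $F(r)=r-r^3-1+1/r$, and again $(\alpha,\gamma,\vartheta)=(-4,2,8)$. As $T_{a\varepsilon}\circ\psi$ is odd,
$$\mathbb E\varphi(Z)^2=\mathbb E\varphi'(Z)^2=1 .$$
So the network is exactly at the mean-field critical point, with unit signal variance.

### 2.2 Basic Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the unnormalized Hilbert–Schmidt norm, and $\operatorname{Tr}=N\operatorname{tr}$. The average of the entries of a vector $y$ is $\operatorname{av}(y)$, and products of vectors are entrywise. The notation $X=O_P(Y)$ means that $X/Y$ is tight, and $o_P(1)$ denotes convergence to zero in probability.

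For a $k$-dimensional subspace $E\subset\mathbb R^N$, let $P_E$ be the orthogonal projection onto $E$. For $C\ge0$, set
$$\Delta_E(C)=\det(U^\top CU),$$
where the columns of $U$ form an orthonormal basis of $E$. Thus $\Delta_E(A^\top A)$ is the squared factor by which $A$ expands volumes in $E$.

Let $\tilde e_k(C)$ be the $k$-th elementary symmetric polynomial of the eigenvalues of $C$, divided by $\binom Nk$. It is the average of the principal $k\times k$ minors in any orthonormal basis. Therefore
$$\tilde e_k(C)=\mathbb E\,\Delta_E(C)\quad\text{for uniformly distributed }E. \tag{2.2}$$

### 2.3 The Integrated S-Transform

Let $\mu$ be a probability measure on $[0,\infty)$, and let $0<s<1-\mu(\{0\})$. The value $S_\mu(-s)$ of the $S$-transform is the unique $\lambda>0$ with
$$\int\frac{s\lambda x}{1-s+s\lambda x}\,\mu(dx)=s. \tag{2.3}$$
The function $S_\mu$ is nonincreasing, and $S_{\mu\boxtimes\nu}=S_\mu S_\nu$ wherever both factors are defined [2, 8]. For compactly supported $\mu$, put
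$$\Psi_\mu(s)=\min_{\lambda>0}\Big\{\int\log(1-s+s\lambda x)\,\mu(dx)-s\log\lambda\Big\}. \tag{2.4}$$
The expression is convex in $\log\lambda$, and its minimizer is $S_\mu(-s)$. Differentiating in $s$ and using (2.3) gives
$$\Psi_\mu(s)=-\int_0^s\log S_\mu(-r)\,dr .$$
So $\Psi_\mu$ is concave, and $\Psi_{\mu\boxtimes\nu}=\Psi_\mu+\Psi_\nu$.

**Lemma 2.3.** *Let $C\ge0$ have spectral distribution $\mu$, and let $1\le k<\operatorname{rank}C$. Then*
$$|\log\tilde e_k(C)-N\Psi_\mu(k/N)|\le\log(N+1).$$

*Proof.* Put $s=k/N$ and $\lambda=S_\mu(-s)$, and let $x_i$ be the eigenvalues of $C$. Let $X$ be a sum of independent Bernoulli variables with parameters $s\lambda x_i/(1-s+s\lambda x_i)$, and let $X'$ be binomial with parameters $N,s$. Both have mean $k$, and
$$\mathbb P(X=k)=\mathbb P(X'=k)\,\tilde e_k(C)\,e^{-N\Psi_\mu(s)}.$$
If a sum of independent Bernoulli variables has an integer mean, that mean is its mode [5]. Hence both probabilities lie in $[1/(N+1),1]$. ∎

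**Lemma 2.4.** *Let $\mu_n$ be compactly supported probability measures on $[0,\infty)$ with $\mu_n(\{0\})\le1-s_0$, and let $\Psi$ be a finite concave function on $(0,s_0)$. Suppose that for each rational $s\in(0,s_0)$ there are $s_n\to s$ with $\Psi_{\mu_n}(s_n)\to\Psi(s)$. Then $\mu_n$ converges weakly to a probability measure $\mu$ on $[0,\infty)$ that depends only on $\Psi$. Wherever $\Psi'$ exists, $S_\mu(-s)=e^{-\Psi'(s)}$.*

*Proof.* By concavity, $\Psi_{\mu_n}'(s)\to\Psi'(s)$ wherever $\Psi'$ exists. For such $s$, put $\theta(s)=se^{-\Psi'(s)}/(1-s)$. Let $\mu$ be a limit point of $(\mu_n)$ on $[0,\infty]$. By (2.3), the function
$$\theta\longmapsto\int\frac{\theta x}{1+\theta x}\,\mu(dx)$$
takes the value $s$ at $\theta(s)$. Letting $s\downarrow0$ shows that $\mu(\{\infty\})=0$. This function is analytic on $(0,\infty)$, is prescribed on an uncountable set, and determines $\mu$. ∎

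For random measures, we apply Lemma 2.4 along almost surely convergent subsequences. This gives its version for convergence in probability.

### 2.4 Haar Distributed and Gaussian Matrices

The Haar measure on $SO(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ for the Hilbert–Schmidt metric [13, Chapter 5]. In particular, for a universal constant $A$,
$$\operatorname{Var}f\le\frac An\,\mathbb E|\nabla f|^2,\qquad \log\mathbb E e^{f-\mathbb Ef}\le\frac An\operatorname{Lip}(f)^2. \tag{2.5}$$

Let $G$ be an $n\times k$ standard Gaussian matrix with $n\ge k\ge2$, and put $j=n-k+1$. For $y\ge1$,
$$\mathbb P\Big(\frac1{\sigma_{\min}(G)}\ge\frac{e\sqrt n}{j}\,y\Big)\le y^{-j},\qquad \mathbb P\big(\|G\|\ge3y\sqrt n\big)\le e^{-ny^2/2}\le y^{-n}. \tag{2.6}$$
The first bound is [9, Proposition A.3]. The second follows from Gaussian concentration and $\mathbb E\|G\|\le2\sqrt n$.

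### 2.5 Forward Propagation through MLP

Put $\hat x^\ell=x^\ell/|x^\ell|$, with a fixed unit vector in its place if $x^\ell=0$. Write $D_\ell=\Sigma_\ell|D_\ell|$, where $\Sigma_\ell$ is diagonal with entries $\pm1$, and let $\Sigma_0=I$. Define
$$v_\ell=W_\ell\hat x^{\ell-1},\qquad u_\ell=\Sigma_\ell\hat x^\ell,\qquad z^\ell=\sqrt N\,v_\ell,\qquad B_\ell=C_\ell-I .$$
The vectors $v_\ell$ are independent and uniform on the unit sphere. Since $h^\ell=|x^{\ell-1}|v_\ell$, the quantities $x^\ell$, $D_\ell$ and $u_\ell$ are functions of $v_1,\dots,v_\ell$. Let $\mathcal G=\sigma(v_1,\dots,v_L)$.

**Lemma 2.5.** *Almost surely, the following statements hold.*

1. *For all large $N$, we have $\max_{\ell,i}|z_i^\ell|\le\log N$, and every interval $\mathcal I$ of layers satisfies*
$$\Big|\sum_{\ell\in\mathcal I}\operatorname{av}(z^\ell)\Big|\le\sqrt{|\mathcal I|/N}\,\log N .$$
2. *For every choice of layers $\ell=\ell_N$, the empirical distribution of the entries of $z^\ell$ converges to $\mathcal N(0,1)$, together with all its moments.*

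*Proof.* For a unit vector $e$, the even moments of $\langle z^\ell,e\rangle$ are at most the Gaussian ones. Hence $\mathbb E\exp(t\langle z^\ell,e\rangle)\le e^{t^2/2}$. Each of the polynomially many inequalities in (1) therefore fails with probability at most $2e^{-(\log N)^2/2}$.

For (2), write $z^\ell=\zeta/\operatorname{av}(\zeta^2)^{1/2}$ with $\zeta$ a standard Gaussian vector. By Markov's inequality with high moments, a fixed empirical moment of $\zeta$ is more than $N^{-1/4}$ from its mean with probability smaller than any power of $1/N$. The Borel–Cantelli lemma proves both assertions. ∎

**Proposition 2.6.** *For nearly linear networks, almost surely and uniformly in $1\le\ell\le L$,*
$$\frac{\|B_\ell\|^2}{\varepsilon}\to0,\qquad\frac{\langle v_\ell,B_\ell v_\ell\rangle}{\varepsilon}\to\alpha,\qquad\frac{1-\langle u_\ell,v_\ell\rangle^2}{\varepsilon}\to\gamma, \tag{2.7}$$
*and $\delta_\ell^2/\varepsilon^2\to\vartheta$.*

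*Proof.* We work on the event of Lemma 2.5. All error terms are uniform in $\ell$. Set $r_\ell=|x^\ell|/\sqrt N$. Suppose that $r=r_{\ell-1}\in[1/2,2]$, and write $z=z^\ell$. Then
$$x^\ell=rz+b\mathbf 1+\varepsilon y,$$
where $|y_i|$ is bounded by a fixed polynomial in $|z_i|$.

If $|z_i|\ge\sqrt\varepsilon$, then $rz_i+\varepsilon g_\varepsilon(rz_i)$ has the sign of $z_i$ and modulus greater than $a\varepsilon$. Here we use $|z_i|\le\log N$ and $\varepsilon\le N^{-c}$. Consequently, for all $i$,
$$z_iy_i=z_ig_\varepsilon(rz_i)-2a|z_i|+O(\sqrt\varepsilon).$$
Also $r_\ell^2=r^2+2rb\operatorname{av}(z)+b^2+2\varepsilon r\operatorname{av}(zy)+O(\varepsilon^{3/2})$ and $\operatorname{av}(z)=o(1)$. Taking the square root and using Lemma 2.5(2), we obtain
$$r_\ell=r_{\ell-1}+b\operatorname{av}(z^\ell)+\varepsilon F(r_{\ell-1})+o(\varepsilon). \tag{2.8}$$

We claim that $\max_\ell|r_\ell-1|\to0$. Fix a small $\eta>0$. By (n3), there is $c_0>0$ with $F\le-c_0$ on $[1+\eta,1+3\eta]$. Suppose that $r_\ell$ first leaves $[1-3\eta,1+3\eta]$ upwards. Its steps are $o(1)$, so it gains at least $\eta$ over an interval $\mathcal I$ of steps, each starting in $[1+\eta,1+3\eta]$. By (2.8) and Lemma 2.5(1), that gain is at most
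$$b\sqrt{|\mathcal I|/N}\,\log N-\tfrac12c_0\varepsilon|\mathcal I|\le\frac{b^2(\log N)^2}{2c_0\varepsilon N}\to0 .$$
This is a contradiction. A downward exit is excluded in the same way, and the claim follows.

Next, $|D_\ell|=\operatorname{diag}(1+\varepsilon g_\varepsilon'(rz))$, so
$$(B_\ell)_{ii}=2\varepsilon\big(g_\varepsilon'(rz_i)-\operatorname{av}(g_\varepsilon'(rz))\big)+O\big(\varepsilon^2(\log N)^{O(1)}\big).$$
This gives the first two limits in (2.7) and the limit of $\delta_\ell^2/\varepsilon^2$.

Lastly, $(\Sigma_\ell)_{ii}=-1$ only if $|z_i|<\sqrt\varepsilon$. Such indices form a fraction $o(1)$ of all indices, and $|x_i^\ell|=O(\sqrt\varepsilon)$ on them. Hence $\Sigma_\ell x^\ell=rz+b\mathbf1+y'$ with $\operatorname{av}(y'^2)=o(\varepsilon)$. Since $\operatorname{av}(z)=o(1)$, the component of this vector orthogonal to $z$ has squared norm $Nb^2(1+o(1))$. This is the third limit in (2.7). ∎

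## 3 Key to the Depth Threshold

### 3.1 Invariance of MLP and Reduction to One Layer

Set $O_\ell=W_\ell\Sigma_{\ell-1}$. Then $M$ has the same eigenvalues as $A^\top A$, where
$$A=C_L^{1/2}O_L\cdots C_1^{1/2}O_1 .$$
The following is the invariance found by Collins and Hayase [4, Lemma 3.1], in conditional form.

**Lemma 3.1.** *Given $\mathcal G$, the matrices $O_\ell$ are independent, and $O_\ell$ is uniform among the orthogonal matrices that send $u_{\ell-1}$ to $v_\ell$.*

*Proof.* Given the preceding layers, $O_\ell$ is Haar distributed. It can be sampled by drawing $v_\ell$ uniformly and then drawing $O_\ell$ uniformly subject to $O_\ell u_{\ell-1}=v_\ell$. Since $u_{\ell-1}$ depends only on $v_1,\dots,v_{\ell-1}$, all the $v_\ell$ may be drawn first. ∎

Fix $1\le k<N$. For a unit vector $v$ and $p\in[0,1]$, the orthogonal matrices fixing $v$ act transitively on the $k$-dimensional subspaces $E$ with $|P_Ev|^2=p$. Let $\pi_{v,p}$ be the invariant probability measure on this set.

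For comparison, let $\widetilde M$ be obtained from $M$ by keeping the $D_\ell$ and replacing the $W_\ell$ in $J$ by independent copies. Let $\tilde\xi$ be its spectral distribution.

**Lemma 3.2.** *Condition on $\mathcal G$, and fix $\kappa>-1$. For $E\sim\pi_{v_\ell,p}$, put*
$$Y=\log\Delta_E(C_\ell)+\log\frac{1+\kappa p'}{1+\kappa p},\qquad p'=\big|P_{C_\ell^{1/2}E}\,u_\ell\big|^2 .$$
*Suppose that there are real numbers $m_\ell,d_\ell$ such that, for all $\ell$ and all $p\in[0,1]$,*
$$m_\ell-d_\ell\le\mathbb EY\le\log\mathbb Ee^Y\le m_\ell+d_\ell .$$
*Then*
$$\mathbb E\Big|\log\tilde e_k(M)-\sum_\ell m_\ell\Big|\le2+3|\log(1+\kappa)|+3\sum_\ell d_\ell .$$
*The same conclusion holds for $\widetilde M$, with $\kappa=0$, if the hypothesis holds for uniform $E$.*

*Proof.* Let $E_0$ be an independent uniform subspace. Put $E_\ell=C_\ell^{1/2}O_\ell E_{\ell-1}$ and $p_\ell=|P_{E_\ell}u_\ell|^2$. By Lemma 3.1, the law of $O_\ell E_{\ell-1}$ given $E_0,O_1,\dots,O_{\ell-1}$ is $\pi_{v_\ell,p_{\ell-1}}$. Since $\mathbb EY>-\infty$, every $E_\ell$ has dimension $k$ almost surely.

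Let $Y_\ell$ be the value of $Y$ at $E=O_\ell E_{\ell-1}$. Volume factors multiply and the terms containing $\kappa$ telescope, so
$$\Big|\log\Delta_{E_0}(A^\top A)-\sum_\ell Y_\ell\Big|\le|\log(1+\kappa)| .$$
Put $X=\log\tilde e_k(M)-\sum m_\ell$ and $d=|\log(1+\kappa)|+\sum d_\ell$. By (2.2) and successive conditioning, $\mathbb Ee^X\le e^d$. By Jensen's inequality in $E_0$, we also have $\mathbb EX\ge-d$. Thus $\mathbb E(X-d)_+\le1$, and
$$\mathbb E|X-d|=2\,\mathbb E(X-d)_+-\mathbb E(X-d)\le2+2d .$$
For $\widetilde M$, the subspace entering each layer is conditionally uniform, and the same argument applies. ∎

### 3.2 Volume Growth in One Layer

Fix $K\ge1$ and $0<\eta\le1$. Let $C$ be diagonal with $0\le C\le K$ and $\operatorname{tr}C=1$, and let $v$ be a unit vector. Let $\Pi$ be the projection onto the coordinates where $C_{ii}\ge1/2$. We assume
$$\eta N\le k\le\operatorname{rank}\Pi-\eta N,\qquad|\Pi v|\ge\eta. \tag{3.1}$$
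Let $\nu$ be the spectral distribution of $C$, and put
$$s=k/N,\quad B=C-I,\quad\delta^2=\operatorname{tr}B^2,\quad\beta=\langle v,Bv\rangle,\quad f(E)=\log\Delta_E(C).$$

**Proposition 3.3.** *For $N$ large, the following hold with constants depending only on $K$ and $\eta$.*

1. *For uniform $E$, we have $\mathbb Ef=N\Psi_\nu(s)+O(\delta^2)$.*
2. *For $E\sim\pi_{v,p}$,*
$$\mathbb Ef=N\Psi_\nu(s)+\frac N{N-1}(p-s)\beta+O(\delta^2+|Bv|^2).$$
3. *In both cases, $\log\mathbb Ee^{2(f-\mathbb Ef)}=O(\delta^2)$.*
4. *We have $\Psi_\nu(s)=-\frac12s^2\delta^2+O(\|B\|\delta^2)$.*

The errors must vanish with $B$, because we will add $N^2$ or more of them.

*Proof.* **Step 1: invertibility.** Let $G$ be an $N\times k$ standard Gaussian matrix, and let $H$ be the span of $v$ and the columns of $G$. Define
$$\Lambda=2\big/\min\{|\Pi y|^2:y\in H,\ |y|=1\}.$$
For $0\le t\le1$, the matrix $C_t=I+tB$ satisfies $C_t\ge\Pi/2$. Its compression to any subspace of $H$ is therefore at least $1/\Lambda$.

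Let $\Pi'$ project onto $\operatorname{ran}\Pi\cap v^\perp$, and put $R_0=\|G\|/\sigma_{\min}(\Pi'G)\ge1$. For $y=a_0v+Gx$ we have $\Pi'y=\Pi'Gx$, so $|Gx|\le R_0|\Pi y|$. Then $\eta|a_0|\le(1+R_0)|\Pi y|$, and hence $|y|\le3R_0|\Pi y|/\eta$. By (2.6), there is $A_0=A_0(\eta)\ge1$ with
$$\mathbb P(\Lambda\ge A_0y)\le2y^{-\eta N/4}\qquad(y\ge1). \tag{3.2}$$
In particular, $\mathbb E\Lambda^8=O(1)$.

The space $H\cap v^\perp$ is a uniform $k$-dimensional subspace of $v^\perp$. Choose a uniform unit vector $w$ in it, and let $E'$ be the orthogonal complement of $w$ there. Then
$$E=E'\oplus\mathbb Ry_p,\qquad y_p=\sqrt p\,v+\sqrt{1-p}\,w, \tag{3.3}$$
has law $\pi_{v,p}$. The uniform law is a mixture of the $\pi_{v,p}$ in which $p$ has mean $s$. In both cases we may therefore assume $E\subset H$.

**Step 2: proof of (1) and (4).** Let $E$ be uniform, with orthonormal basis matrix $U$. Fix $t\in[0,1)$. Write $b_i=B_{ii}$ and $c_i=1+tb_i$, and set
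$$Q=U(U^\top C_tU)^{-1}U^\top,\qquad q_i=\mathbb EQ_{ii},\qquad m=\mathbb E\operatorname{tr}Q .$$
Then $0\le Q\le\Lambda$, $\operatorname{tr}(C_tQ)=s$, and $\partial_t\log\Delta_E(C_t)=\operatorname{Tr}(BQ)$.

For antisymmetric $X$, the derivative of $Q$ along $U\mapsto e^{\theta X}U$ is
$$\dot Q=[X,Q]+Q[X,C_t]Q .$$
It has mean zero by invariance. Taking $X=e_ie_j^\top-e_je_i^\top$ and the $(i,j)$ entry gives
$$q_i-q_j=(c_j-c_i)\,\mathbb E[Q_{ii}Q_{jj}+Q_{ij}^2]. \tag{3.4}$$
Averaging over $j$, we obtain $q_i(1-s+mc_i)=m+r_i$, where
$$r_i=-c_i\operatorname{Cov}(Q_{ii},\operatorname{tr}Q)+\frac tN\,\mathbb E(QBQ-BQ^2)_{ii}.$$

Since $\|\dot Q\|_{\rm HS}=O(\Lambda^2\|X\|_{\rm HS})$, inequality (2.5) gives $\operatorname{Var}\operatorname{Tr}(BQ)=O(\delta^2)$. As $\operatorname{tr}Q=s-t\operatorname{tr}(BQ)$, each covariance above is $O(\delta/N)$. Also $\|QBQ-BQ^2\|_{\rm HS}\le2\Lambda^2\delta\sqrt N$. Hence $\sum r_i^2=O(\delta^2/N)$. With $\omega'=(1-s)/m$, and using $1-s\ge\eta$, we get
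$$q_i=\frac1{\omega'+c_i}+r_i',\qquad\sum_i(r_i')^2=O(\delta^2/N). \tag{3.5}$$

Let $\Phi(x)=N^{-1}\sum_i c_i/(x+c_i)$, and let $\omega$ solve $\Phi(\omega)=s$. The bounds
$$\frac{s+\eta}{1+2x}\le\Phi(x)\le\frac Kx,\qquad\frac sK\le m\le\mathbb E\Lambda$$
place $\omega$ and $\omega'$ in a fixed compact subset of $(0,\infty)$. By (3.5) and $\sum c_iq_i=k$, we have $\Phi(\omega')=s+O(\delta/N)$. Since $-\Phi'(x)\ge(x+K)^{-2}$, it follows that $\omega'-\omega=O(\delta/N)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\operatorname{Tr}(BQ)=\sum_i\frac{b_i}{\omega+c_i}+O(\delta^2).$$
By (2.4), the sum on the right is the $t$-derivative of $N\Psi_{\nu_t}(s)$, where $\nu_t$ is the spectral distribution of $C_t$. Integrating over $t$ proves (1).

Since $\sum b_i=0$, the same sum equals
$$-t\sum_i\frac{b_i^2}{(\omega+1)(\omega+c_i)} .$$
The equation $\Phi(\omega)=s$ shows that $1/(\omega+1)$ and $1/(\omega+c_i)$ are both $s+O(\|B\|)$. Integrating again proves (4).

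**Step 3: proof of (2).** Use (3.3), and let $C'$ be the compression of $C$ to $E'$. The Schur complement formula gives $\Delta_E(C)=\Delta_{E'}(C)R$, where
$$R=1+\langle y_p,By_p\rangle-\big\langle P_{E'}By_p,\,(C')^{-1}P_{E'}By_p\big\rangle .$$
We have $R=\min_{e\in E'}\langle y_p+e,C(y_p+e)\rangle\ge1/\Lambda$ and $|R-1|=O(\Lambda|By_p|)$. By Taylor's formula,
$$\log R=\langle y_p,By_p\rangle+O(\Lambda^4|By_p|^2).$$
Here $|By_p|^2\le|Bv|^2+|Bw|^2$. Since $w$ is uniform on the unit sphere of $v^\perp$, we have $\mathbb E|Bw|^4=O(\delta^4)$ and $\mathbb E\langle w,Bw\rangle=-\beta/(N-1)$. Therefore
$$\mathbb Ef=\mathbb E\log\Delta_{E'}(C)+\frac{Np-1}{N-1}\,\beta+O(\delta^2+|Bv|^2).$$
The first term does not depend on $p$. Averaging over $p$ to obtain the uniform law, and comparing with (1), proves (2).

**Step 4: proof of (3).** Let
$$f_*(E)=\sum_{i=1}^k\log\max\Big(\lambda_i(U^\top CU),\frac1{2A_0}\Big).$$
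Then $0\le f_*-f\le N\log_+(\Lambda/(2A_0))$. If $\|B\|\le1/2$, then $f_*=f$. Otherwise $\delta^2\ge1/(4N)$, while $\mathbb E(f_*-f)$ is exponentially small by (3.2). In both cases $\mathbb E(f_*-f)=O(\delta^2)$.

We can write $E=OE_*$, with $E_*$ fixed and $O$ Haar in $SO(N)$ or in $SO(v^\perp)$. The $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most the trace norm of their difference. The trace norm of $O^\top BO-O'^\top BO'$ is at most $2\|B\|_{\rm HS}\|O-O'\|_{\rm HS}$. Hence $O\mapsto f_*(OE_*)$ is $4A_0\delta\sqrt N$-Lipschitz. By (2.5),
$$\log\mathbb Ee^{2(f-\mathbb Ef)}\le\log\mathbb Ee^{2(f_*-\mathbb Ef_*)}+2\,\mathbb E(f_*-f)=O(\delta^2).\qquad∎$$

## 4 Deviation from Freeness of Layerwise Jacobians

We first bound the deviation for general activations. We then compute it for nearly linear networks.

**Theorem 4.1.** *Assume that, with probability tending to one, all $\chi_\ell$ are positive and $\max_\ell\|C_\ell\|\le K$. If $k/N\to s\in(0,1/(4K))$, then*
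$$\Psi_\xi(k/N)-\Psi_\rho(k/N)=O_P\Big(\frac{\log N+\sum_\ell\delta_\ell}{N}\Big),$$
$$\Psi_{\tilde\xi}(k/N)-\Psi_\rho(k/N)=O_P\Big(\frac{\log N+\sum_\ell\delta_\ell^2}{N}\Big).$$

*Proof.* We check (3.1) in each layer. Since $\operatorname{tr}C_\ell=1$, we have $\operatorname{rank}\Pi\ge N/(2K)$. By Lemma 2.5, for large $N$ at most $N/(4K)$ entries of $z^\ell$ have modulus below $1/(8K)$. Hence $|\Pi v_\ell|^2\ge1/(256K^3)$. So (3.1) holds with some $\eta=\eta(K,s)$, both for $k$ and for $k_0=\lceil N/(4K)\rceil$.

Lemma 2.5 also gives $\operatorname{av}((z^\ell)^4)\le4$. By the Cauchy–Schwarz inequality, $\langle v_\ell,|B_\ell|v_\ell\rangle\le2\delta_\ell$. Thus $|\langle v_\ell,B_\ell v_\ell\rangle|$, $|B_\ell v_\ell|^2$ and $\delta_\ell^2$ are all $O(\delta_\ell)$.

By Proposition 3.3(2) and (3), Lemma 3.2 applies with
$$\kappa=0,\qquad m_\ell=N\Psi_{\nu_\ell}(k/N),\qquad d_\ell=O(\delta_\ell).$$
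Applied with $k_0$, it also shows that $\operatorname{rank}M\ge k_0$ almost surely, so $\Psi_\xi$ is defined on $(0,1/(4K))$. Lemma 2.3 and $\Psi_\rho=\sum\Psi_{\nu_\ell}$ give the first estimate. For the second, Proposition 3.3(1) and (3) allow $d_\ell=O(\delta_\ell^2)$. ∎

By Proposition 3.3(2), the extra volume growth in a layer is governed by the overlap $p$ of the subspace with the signal. The next lemma describes how this overlap changes.

**Lemma 4.2.** *Condition on a forward pass satisfying (2.7), with $\varepsilon\to0$, and let $k/N\to s$. In the notation of Lemma 3.2, uniformly in $\ell$ and $p$,*
$$\mathbb E(p'-p)=\varepsilon\big(\alpha p(1-p)+\gamma(s-p)\big)+o(\varepsilon),\qquad\mathbb E(p'-p)^2=o(\varepsilon).$$

*Proof.* Omit the index $\ell$, and write $P=P_E$. The projection onto $C^{1/2}E$ is
$$C^{1/2}U(U^\top CU)^{-1}U^\top C^{1/2}=P+\tfrac12\big((I-P)BP+PB(I-P)\big)+O(\|B\|^2).$$
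After changing the sign of $u$ if necessary, write $u=v\cos\theta+w\sin\theta$, where $w\perp v$ is a fixed unit vector and $\theta^2=\gamma\varepsilon+o(\varepsilon)$. Put $\zeta=Pv-pv$. Since $\|B\|^2$ and $\|B\||\theta|$ are $o(\varepsilon)$,
$$p'-p=\sin^2\theta\,\big(\langle w,Pw\rangle-p\big)+\sin2\theta\,\langle\zeta,w\rangle+\big\langle(1-p)v-\zeta,\,B(pv+\zeta)\big\rangle+o(\varepsilon).$$

By invariance, $\zeta$ is uniform on the sphere of radius $\sqrt{p(1-p)}$ in $v^\perp$, and $\mathbb E\langle w,Pw\rangle=(k-p)/(N-1)$. The three terms therefore have means
$$\gamma\varepsilon(s-p)+o(\varepsilon),\qquad0,\qquad\frac N{N-1}\,p(1-p)\langle v,Bv\rangle .$$
Their second moments are $O(\varepsilon^2)$, $O(\varepsilon/N)$ and $O(\|B\|^2)$, respectively. ∎

**Theorem 4.3.** *Suppose that $\varepsilon\to0$ and that (2.7) holds almost surely, uniformly in $\ell$, with $\alpha\in\mathbb R$ and $\gamma>0$. Define*
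$$\Gamma(s)=\frac{\alpha-\gamma+\sqrt{(\alpha-\gamma)^2+4\alpha\gamma s}}2-\alpha s .$$
*If $k/N\to s\in(0,1)$, then*
$$\Psi_\xi(k/N)-\Psi_\rho(k/N)=\frac{L\varepsilon}N\big(\Gamma(s)+o_P(1)\big)+O_P\Big(\frac{\log N}N\Big).$$

*Proof.* We choose $\kappa$ in Lemma 3.2 so that the leading term of $\mathbb EY$ does not depend on $p$. The quadratic
$$\gamma s\kappa^2-(\alpha-\gamma)\kappa-\alpha$$
equals $\gamma(s-1)<0$ at $\kappa=-1$. Its larger root $\kappa$ is therefore real and greater than $-1$, and $\Gamma(s)=\kappa\gamma s-\alpha s$. For every $p\in[0,1]$,
$$\alpha p+\frac{\kappa\big(\alpha p(1-p)+\gamma(s-p)\big)}{1+\kappa p}=\frac{\kappa\gamma s+\big(\alpha+\kappa(\alpha-\gamma)\big)p}{1+\kappa p}=\kappa\gamma s. \tag{4.1}$$

Condition on $\mathcal G$. Since $\max_\ell\|B_\ell\|\to0$, the matrix $M$ is invertible for large $N$, and (3.1) holds with $\Pi=I$. Write $Y=f+f_1$, where $f=\log\Delta_E(C_\ell)$ and
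$$f_1=\log\frac{1+\kappa p'}{1+\kappa p}=\frac{\kappa(p'-p)}{1+\kappa p}+O\big((p'-p)^2\big).$$
Proposition 3.3(2) gives
$$\mathbb Ef=N\Psi_{\nu_\ell}(k/N)+\varepsilon\alpha(p-s)+o(\varepsilon).$$
Combining this with Lemma 4.2 and (4.1), we obtain
$$\mathbb EY=N\Psi_{\nu_\ell}(k/N)+\varepsilon\Gamma(s)+o(\varepsilon),$$
uniformly in $\ell$ and $p$.

The variable $f_1$ is bounded and has variance $o(\varepsilon)$. By the Cauchy–Schwarz inequality and Proposition 3.3(3),
$$0\le\log\mathbb Ee^{Y-\mathbb EY}\le\tfrac12\log\mathbb Ee^{2(f-\mathbb Ef)}+\tfrac12\log\mathbb Ee^{2(f_1-\mathbb Ef_1)}=o(\varepsilon).$$
So Lemma 3.2 applies with $m_\ell=N\Psi_{\nu_\ell}(k/N)+\varepsilon\Gamma(s)$ and $d_\ell=o(\varepsilon)$. Lemma 2.3 completes the proof. ∎

For Examples 2.1 and 2.2,
$$\Gamma(s)=\sqrt{9-8s}-3+4s, \tag{4.2}$$
which is positive on $(0,1)$. In these examples $\sum\delta_\ell\sim\sqrt8\,L\varepsilon$. The first bound of Theorem 4.1 is therefore attained, up to a constant, whenever $L\varepsilon/\log N\to\infty$.

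## 5 Application

### 5.1 Dynamical Isometry below Depth $N^2$

Let $\operatorname{dist}$ denote the Lévy distance.

**Corollary 5.1.** *In the isometric regime, $\operatorname{dist}(\tilde\xi,\rho)\to0$ in probability. If $L=o(N^2)$, then also $\operatorname{dist}(\xi,\rho)\to0$ in probability.*

*Proof.* Suppose that $L=o(N^2)$. By (1.1), $\sum\delta_\ell\le\sqrt{KL}=o(N)$. By Theorem 4.1, every subsequence has a further subsequence along which, almost surely, (1.1) eventually holds and
$$(\Psi_\xi-\Psi_\rho)(\lfloor sN\rfloor/N)\to0\qquad\text{for all rational }s\in(0,1/(4K)).$$
Fix such an outcome. By Proposition 3.3(4), $\Psi_\rho(\lfloor sN\rfloor/N)=O(\sum\delta_\ell^2)$ is bounded for each $s$. From any subsequence we can therefore extract one along which these values converge, for all rational $s$, to those of a finite concave function. By Lemma 2.4, $\xi$ and $\rho$ have the same weak limit along it.

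The proof for $\tilde\xi$ is the same. It uses the second estimate of Theorem 4.1 and does not need $L=o(N^2)$. ∎

### 5.2 Failure from Depth $N^2$ On

**Theorem 5.2.** *Consider Example 2.1 or Example 2.2, and suppose that $L\varepsilon^2\to t\in[0,\infty)$. These networks are in the isometric regime. Both $\rho$ and $\tilde\xi$ converge weakly in probability to the law with $S$-transform $e^{-8tz}$, which is the point mass at one when $t=0$. Moreover:*

1. *If $L\varepsilon/N\to\tau\in[0,\infty)$, then $\xi$ converges weakly in probability to the law with $S$-transform (1.2). For $\tau>0$, this law is not a dilation of any free log-normal law or of a point mass.*
2. *If $\tau_N=L\varepsilon/N\to\infty$, then for every $s\in(0,1)$,*
$$\frac1{\tau_N}\log\lambda_{\lfloor sN\rfloor}(M)\longrightarrow4-\frac4{\sqrt{9-8s}}\quad\text{in probability}.$$

*Proof.* Proposition 2.6 gives $\max_\ell\|B_\ell\|\to0$ and $\sum\delta_\ell^2\to8t$, so (1.1) holds. By Proposition 3.3(4),
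$$\Psi_\rho(\lfloor sN\rfloor/N)\to-4ts^2\qquad(0<s<1).$$
Lemma 2.4 and Corollary 5.1 identify the limits of $\rho$ and $\tilde\xi$.

In case (1), Theorem 4.3 gives $\Psi_\xi(\lfloor sN\rfloor/N)\to-4ts^2+\tau\Gamma(s)$ in probability. By Lemma 2.4, $\xi$ converges to a law with
$$\log S(-s)=8ts-\tau\Gamma'(s).$$
By (4.2), this is (1.2). For $\tau>0$ the function $\log S$ is not affine, whereas it is affine for point masses and for dilations of free log-normal laws.

In case (2), write $\lambda_i=\lambda_i(M)$. We have
$$2^{-N}\lambda_1\cdots\lambda_k\le\tilde e_k(M)\le\lambda_1\cdots\lambda_k .$$
Lemma 2.3 and Theorem 4.3 therefore give
$$\frac1{N\tau_N}\sum_{i\le sN}\log\lambda_i\longrightarrow\Gamma(s)\qquad(0<s<1)$$
in probability. Since the $\lambda_i$ decrease, $\log\lambda_{\lfloor sN\rfloor}$ lies between the averages of $\log\lambda_i$ over $sN<i\le(s+h)N$ and over $(s-h)N<i\le sN$. Divide by $\tau_N$, let $N\to\infty$, and then let $h\downarrow0$. The limit is $\Gamma'(s)$. ∎

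For any nearly linear network, the same proof gives the limit law $S(z)=\exp(-\vartheta tz-\tau\Gamma'(-z))$ in case (1). The statement about $\tilde\xi$ locates the cause of the failure: the same matrices $D_\ell$, combined with independent weights, obey the free formula.

**Corollary 5.3.** *Let $L=L_N$ be polynomially bounded. Then $\operatorname{dist}(\xi,\rho)\to0$ in probability for every sequence of networks of depth $L$ in the isometric regime if and only if $L=o(N^2)$.*

*Proof.* Sufficiency is Corollary 5.1. If $L\ne o(N^2)$, choose a subsequence along which $N^2/L\to t<\infty$. On it, use either example with $\varepsilon=N/L$. For the remaining widths, use the identity activation. Along the subsequence, Theorem 5.2(1) applies with $\tau=1$, so $\xi$ and $\rho$ have different limits. ∎

## 6 Discussion

In the isometric regime, the product formula of [4] extends from fixed depth to depth $o(N^2)$ and no further. The invariance of the MLP holds at every depth. What fails is the removal of the signal direction, and Theorem 4.3 gives the term that replaces it. This term depends on two numbers. The number $\alpha$ measures the correlation between the activation derivative and the signal, and $\gamma$ measures how fast the signal direction turns. Whenever $\alpha\ne0$ and $\gamma>0$, the function $\Gamma$ is strictly concave, so the shape of the spectrum changes.

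The two examples serve different purposes. Example 2.1 is smooth and monotone, but it is slightly subcritical, so its Jacobian is compared with an isometry after a scalar normalization. Example 2.2 is exactly critical, but its activation has a short decreasing piece. The monotone critical tanh networks of [17] have a smaller bias, corresponding to $\gamma=0$, and we make no claim about them at depth $N^2$ or beyond. We have also not determined the corresponding threshold for the Fisher information recursion in [4, Section 5.2].
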